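# The Number of Adjustment Charts Needed in a Multivariate Dead Band Policy

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bivariate dead band policy of Del Castillo and Göb (2019) is run on two univariate adjustment charts. This paper determines how closely $m$ such charts, applied to $d$ responses, can approach the loss of the best rule for timing the adjustments. A Gaussian IMA(1,1) disturbance, quadratic off-target costs, a fixed adjustment cost and symmetric chart limits are assumed. As the adjustment cost grows, the relative excess loss of the best $m$ charts, in the worst case over processes with at most $d$ responses, is shown to be of order
$$\big[(d-1)(m^{2/(d-1)}-1)\big]^{-2},$$
with absolute constants in both the upper and the lower bound. Once the standardized adjustment cost reaches a constant times $\varepsilon^{-4}$, $\exp(\Theta(\varepsilon^{-1/2}))$ charts are necessary and sufficient to guarantee a loss within a factor $1+\varepsilon$ of the optimum for any number of responses. At that cost level the lower bound also covers EWMA and CUSUM charts with time-varying limits. For two responses and no time limit on the adjustment interval, the exact coefficient of the $m^{-4}$ law is found in the large-cost limit, where three charts always come within 0.77% of the optimum.

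## 1 Introduction.

Box and Jenkins (1963) showed that a drifting process with a fixed adjustment cost should be left alone until its forecast leaves a band around the target. For one response, a single chart with two limits is therefore optimal. Del Castillo and Göb (2019) extended this model to two responses. They conjectured that a circular dead area would be best, but adopted a rotated square, which is easier to analyze and can be run on two ordinary charts. Their construction raises a question with no univariate counterpart: how much is lost by working with univariate charts, and how many charts make the loss negligible?

The same question arises outside manufacturing. In a sensor network, each device may compare one linear measurement with a threshold and request a reset of the whole system when the threshold is crossed. The number of charts is then the number of devices.

Multivariate dead areas have been studied by several authors. Runger et al. (2010) use a symmetry relation to derive an optimal bounded adjustment strategy, and Govind et al. (2018) tune two given shapes by simulation. In continuous time, Henningsson (2012) proved that the optimal dead area is an ellipsoid, and Thelander Andrén et al. (2017) bounded its advantage over periodic adjustment. The closest results on charts are those of Meister et al. (2024) and Meister and Allgöwer (2023). They show that one particular arrangement, a chart with common limits on each coordinate, is worse than periodic adjustment in high dimension. This leaves open what more charts, or better placed ones, can achieve.

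A related geometric problem is to approximate a ball by a polytope. For volume, and at least exponentially many facets, the order of the error was found by Ludwig et al. (2006) and Kur (2017). For Gaussian measure and constant accuracy, De et al. (2023) showed that $\exp(\Theta(\sqrt d))$ facets are required, building on Nazarov (2003). These results measure the error under a fixed distribution. In the adjustment problem the relevant distribution is that of the exit point, which depends on the polytope.

In the present paper we optimize over all arrangements of $m$ linear charts with symmetric limits. For large adjustment costs we obtain upper and lower bounds that agree up to absolute constants, for all $m$ and $d$ at once. The use of random facets, and of disjoint normal rays to bound a boundary measure, is taken from Nazarov. The constants in the general bounds are not computed, and the bounds are not informative for small adjustment costs.

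Section 2 gives the model, and Section 3 expresses the loss through the exit point. Section 4 contains the matching bounds. Section 5 treats charts with memory, and Section 6 deduces the number of charts. Section 7 returns to two responses and gives explicit constants. Three technical arguments are placed in the appendices.

## 2 The Process and Control Model.

The disturbances of $d\ge2$ responses follow
$$z_t-z_{t-1}=\alpha_t-\Theta\alpha_{t-1},$$
where $\alpha_t$ is Gaussian white noise. The covariance matrix $\Sigma$ of $(I-\Theta)\alpha_t$ is assumed to be nonsingular. An adjustment sets all controllable factors so as to cancel the one step ahead forecast. After $n$ further periods the predicted deviation from target is $\Sigma^{1/2}S_n$. Here $S_0=0$ and $S_n=\xi_1+\dots+\xi_n$, with independent $N(0,I)$ steps.

Response $l$ costs $a_l>0$ per unit of squared deviation. Let
$$Q=\frac{\Sigma^{1/2}\operatorname{diag}(a_1,\dots,a_d)\,\Sigma^{1/2}}{\sum_l a_l\Sigma_{ll}},$$
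and let $C$ be the adjustment cost divided by the same denominator. Then $Q$ is positive definite with trace one. The process is called *isotropic* if $Q=I/d$. We assume $C\ge1$ throughout.

A *policy* is a stopping time $N\ge1$ with finite mean for the filtration $(\mathcal F_n)$ of the walk. It is applied afresh after each adjustment. By the renewal reward theorem, its standardized loss per period, net of the unavoidable forecast error, is
$$L(N)=\frac{E\big[\sum_{i=0}^{N-1}S_i'QS_i\big]+C}{E[N]}.\tag{1}$$
For $d=2$, $L$ and $C$ are the quantities $L'$ and $C'$ of Del Castillo and Göb. With $L^*$ the infimum over all policies, the *excess loss* is
$$\operatorname{ex}(N)=L(N)/L^*-1 .$$

An *$m$-chart policy*, $m\ge2$, has the form
$$N=\min\{n\ge1: S_n\notin D\}\wedge n_0,\qquad D=\{x:|v_j'x|<1,\ j=1,\dots,m\}.\tag{2}$$
The vectors $v_j\in\mathbb R^d$ are arbitrary. The cap $n_0$ is a positive integer or $\infty$, and in the latter case the policy is *uncapped*. We exclude the case where both $D=\mathbb R^d$ and $n_0=\infty$. The rotated square is a 2-chart policy, and periodic adjustment is the case $v_1=\dots=v_m=0$.

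Except in Section 7 and Appendix C, where $Q$ is fixed, all constants are absolute. This includes those implied by $\lesssim$, $\asymp$ and $O(\cdot)$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\sigma$ for the uniform distribution on the unit sphere.

## 3 The Loss Function and the Exit Point.

For $\kappa>0$, the equation
$$Q=\kappa(2A+4A^2)$$
has one positive definite solution $A$, found by diagonalizing $Q$. Its trace decreases from $\infty$ to $0$ as $\kappa$ grows, and we choose $\kappa$ so that $\operatorname{tr}A=1$. Taking traces gives $\kappa=1/(2+4\operatorname{tr}A^2)\in[1/6,1/2]$. In the isotropic case $A=I/d$. Put
$$q(x)=x'Ax,\qquad \nu=\sqrt{C/\kappa},\qquad Y=\frac{q(S_N)}{\nu},\qquad \Delta(Y)=\frac{E[(Y-1)^2]}{E[Y]}.$$

The following identity extends the martingale formulae of Del Castillo and Göb. It uses the quartic function behind Henningsson's continuous time solution.

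**3.1 Proposition.** *Every policy satisfies $L(N)=\sqrt{\kappa C}\,\{2+\Delta(Y)\}-\frac12$.*

*Proof.* For a standard normal vector $\xi$ we have $E[q(x+\xi)]=q(x)+1$ and
$$\kappa E[q(x+\xi)^2]=\kappa\{q(x)^2+2q(x)+4x'A^2x+1+2\operatorname{tr}A^2\}=\kappa q(x)^2+x'Qx+\tfrac12 .$$
Apply optional stopping at $N\wedge n$. Since $E[N]<\infty$, we have $S_{N\wedge n}=E[S_N|\mathcal F_n]$. Jensen's inequality and Fatou's lemma then allow us to let $n\to\infty$, which gives
$$E[q(S_N)]=E[N],\qquad \kappa E[q(S_N)^2]=E\Big[\sum_{i<N}\big(S_i'QS_i+\tfrac12\big)\Big].\tag{3}$$
Insert (3) and $C=\kappa\nu^2$ into (1). •

A good policy is thus one that stops near the ellipsoid $q=\nu$. With $y=\|Y-1\|_2$,
$$\frac{y^2}{1+y}\le\Delta(Y)\le\frac{y^2}{1-y},\tag{4}$$
where the second inequality requires $y<1$.

Let $B$ be a standard Brownian motion with $B_n=S_n$, and let $\tau_D$ be its exit time from $D$. Put
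$$\tau=\tau_D\wedge n_0,\qquad X=q(B_\tau)/\nu .$$
The next comparison is proved in Appendix A.

**3.2 Proposition.** *Let $N$ be defined as in (2) from any nonempty open convex set $D=-D$. Then $E[X]\le E[Y]$ and*
$$\|X-Y\|_2\lesssim\big(1+\min\{\|X-1\|_2,\|Y-1\|_2\}\big)\,C^{-1/8}.$$

For the uncapped ellipsoid $D=\{q<\nu\}$ we have $X=1$. Hence the infimum $\Delta^*$ of $\Delta(Y)$ over all policies is $O(C^{-1/4})$. By Proposition 3.1,
$$\operatorname{ex}(N)=\frac{\Delta(Y)-\Delta^*}{2+\Delta^*-1/(2\sqrt{\kappa C})}.\tag{5}$$
The denominator exceeds $3/4$ and equals $2+O(C^{-1/4})$. In particular, one chart of the quadratic statistic $q(S_n)$ has excess $O(C^{-1/4})$. The lower bounds below are therefore due to the linearity of the charts.

For the polyhedron in (2) and a unit vector $\theta$, define
$$g(\theta)=\max_j(v_j'\theta)^2,\qquad R(\theta)=\frac{q(\theta)}{\nu g(\theta)}.$$
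Thus $R(\theta)$ is the value of $q/\nu$ at the boundary point in direction $\theta$. A classical bound on harmonic measure removes the dependence of the exit distribution on $D$.

**3.3 Proposition.** *For an uncapped $m$-chart policy, the distribution of $B_\tau/|B_\tau|$ is at most $2\sigma$. Hence, for measurable $\psi\ge0$,*
$$E[\psi(X)]\le2\int\psi(R(\theta))\,\sigma(d\theta).$$

*Proof.* The hitting time of the hyperplane $x_1=h>0$ is distributed as $h^2/Z_1^2$, where $Z$ is a standard normal vector. The hitting point therefore has the direction of $(|Z_1|,Z_2,\dots,Z_d)$, which is uniform on a hemisphere. If $B$ leaves $D$ through part of a facet, then it first hits the hyperplane of that facet in the same part. Sum over the facets, whose radial projections overlap only in null sets. •

## 4 The Excess Loss of an $m$-Chart Policy.

Put $k=(d-1)/2$ and, for real $m>1$,
$$\lambda=\lambda(d,m)=(d-1)\big(m^{2/(d-1)}-1\big)=2k\,m^{1/k}(1-m^{-1/k}).$$
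This quantity decreases in $d$, from $m^2-1$ at $d=2$ to the limit $2\log m$. Since $1/k\le2$ and $1-x^5\le5(1-x)$,
$$\lambda(d,vm)\le5v^2\lambda(d,m)\qquad\text{for }1\le v\le m^4.\tag{6}$$

**4.1 Theorem.** *There are $c_1,c_2>0$ such that the following assertions hold for all $d,m\ge2$ and $C\ge1$.*

**(a)** *For every $Q$, some uncapped $m$-chart policy has $\operatorname{ex}(N)\le c_1(\lambda^{-2}+C^{-1/4})$.*

**(b)** *In the isotropic case, every uncapped $m$-chart policy has $\operatorname{ex}(N)\ge c_2\lambda^{-2}-c_1C^{-1/4}$.*

**(c)** *In the isotropic case, every $m$-chart policy, capped or not, has $\operatorname{ex}(N)\ge c_2(\lambda^2+d)^{-1}-c_1C^{-1/4}$.*

Assertion (c) is also of the right order. Adjusting every $n$ periods has loss $(n-1)/2+C/n$. In the isotropic case the best period therefore has excess
$$\operatorname{ex}_{\rm per}=\sqrt{1+2/d}-1+O(C^{-1/4}).\tag{7}$$
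The better of this policy and the one in (a) matches (c).

For the proof, let $U$ be one coordinate of a uniform point on the sphere. Let $f$ be the density of $U^2$, and put
$$G(t)=P(U^2>t),\qquad H(t)=\frac{tf(t)}{G(t)},\qquad w(t)=\frac{kt}{1-t}.$$
Appendix B shows that
$$w\le H\le w+\tfrac12,\qquad G(t)\le(1-t)^k.\tag{8}$$
It also shows the following. If $T$ is the maximum of $m$ independent copies of $U^2$, $G(t_0)=1/m$, and $m$ exceeds an absolute constant, then
$$E[(t_0/T-1)^2]\lesssim\lambda^{-2}.\tag{9}$$

The lower bounds rest on a spherical form of Nazarov's argument.

**4.2 Proposition.** *If $v_1,\dots,v_m$ are not all zero, then every interval $J$ satisfies*
$$\sigma\{\theta:\log g(\theta)\in J\}\le\tfrac1{16}+O(\lambda|J|).$$

*Proof.* Delete zero vectors, and among parallel vectors keep one of greatest length. The index attaining $g(\theta)$ is then almost surely unique. Put $u_j=v_j/|v_j|$, and define $t^*$ by $(1-t^*)^k=1/(16m)$. By (8), the set where $(u_j'\theta)^2>t^*$ for some $j$ has measure at most $1/16$. We bound the density of $\log g$ outside this set.

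Fix a level $y>0$, and consider the indices with $t_j:=y/|v_j|^2\le t^*$. For such an index write
$$\theta=\pm\sqrt t\,u_j+\sqrt{1-t}\,\zeta,\qquad 0<t<1,$$
where $\zeta$ is a unit vector orthogonal to $u_j$. Let $\pi_j(\theta)$ be the point obtained on replacing $t$ by $t_j$. Define
$$F_j=\{\theta:(v_i'\pi_j(\theta))^2<y\text{ for all }i\ne j\},\qquad E_j=F_j\cap\{t>t_j\}.$$
The event $F_j$ depends only on the sign and on $\zeta$, which are independent of $t$. The density at $\log y$ is therefore at most
$$\sum_j t_jf(t_j)\,\sigma(F_j)=\sum_jH(t_j)\,\sigma(E_j).\tag{10}$$

We claim that the sets $E_j$ are disjoint. For $\theta\in E_j$, the point $\pi_j(\theta)$ is the unique nearest point to $\theta$ in the spherical belt $\{(v_j'\cdot)^2\le y\}$. It lies in the smaller set $\{g\le y\}$, so it is also the unique nearest point of that set. At this point, $j$ is the only index whose constraint holds with equality. Hence $\theta$ determines $j$, which proves the claim.

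By (8) and (6), the sum (10) is at most
$$w(t^*)+\tfrac12=\tfrac12\{\lambda(d,16m)+1\}\lesssim\lambda .\qquad\bullet$$

*Proof of assertion (a) of Theorem 4.1.* First let $m$ and $C$ exceed suitable absolute constants. Draw $u_1,\dots,u_m$ independently from $\sigma$, and set
$$v_j=(\nu t_0)^{-1/2}A^{1/2}u_j .$$
For each fixed $\theta$, and whatever the matrix $A$, the variable $R(\theta)$ is distributed as $t_0/T$. By (9) and Fubini's theorem, some realization satisfies $\int(R-1)^2d\sigma\lesssim\lambda^{-2}$. Propositions 3.3 and 3.2 then give
$$\|Y-1\|_2^2\lesssim\lambda^{-2}+C^{-1/4}.$$
For $m$ and $C$ large enough the left side is at most $1/4$, and (4) and (5) give the assertion.

In the remaining cases $\lambda^{-2}+C^{-1/4}\gtrsim1$, so any policy with bounded excess will do. Take $m$ copies of the chart $|x_1|<\sqrt\nu$. Then $E[Y]\ge E[X]=1$. The Burkholder–Davis–Gundy inequality gives $E[X^2]\lesssim E[\tau^2]/\nu^2=5/3$. By Proposition 3.2, $\Delta(Y)\lesssim1$.

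*Proof of assertions (b) and (c) of Theorem 4.1.* In the isotropic case $R=1/(d\nu g)$. For an uncapped policy, Propositions 3.3 and 4.2 give
$$P(|\log X|\le\delta)\le\tfrac18+O(\lambda\delta).$$
With a cap, $X$ equals either $q(B_{\tau_D})/\nu$ or $q(B_{n_0})/\nu$. The density of the logarithm of a $\chi^2_d$ variable is at most $(d/2)^{d/2}e^{-d/2}/\Gamma(d/2)\lesssim\sqrt d$. The cap therefore adds $O(\sqrt d\,\delta)$ to the bound.

Choose $\delta\le1$ so that the bound is at most $1/2$. We can take $\delta\asymp1/\lambda$ in case (b) and $\delta\asymp1/(\lambda+\sqrt d)$ in case (c). Since $|\log X|>\delta$ implies $|X-1|\ge\delta/2$, we obtain $\|X-1\|_2^2\ge\delta^2/8$.

If $\|Y-1\|_2\ge1$, then $\Delta(Y)\ge1/2$ by (4). Otherwise (4) and Proposition 3.2 give $\Delta(Y)\ge\delta^2/32-O(C^{-1/4})$. In both cases (5) completes the proof. •

## 5 Charts with Memory and Varying Limits.

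One might hope to escape the lower bound by smoothing the charted statistics, or by letting the limits vary in time. Call a policy a *linear scheme of size $m$* if, for each $i\ge1$, the event $\{N>i\}$ is empty or is defined by at most $mi^2$ inequalities
$$|\ell(\xi_1,\dots,\xi_i)|<1$$
with linear functions $\ell$.

This covers any $m$ Shewhart, moving average, EWMA or two-sided CUSUM charts that have symmetric limits and are restarted at each adjustment. A CUSUM contributes one inequality for each block of consecutive periods. Directions, weights and limits may depend on the time since the last adjustment, and a cap is allowed.

**5.1 Theorem.** *There is $c_3\ge1$ such that, in the isotropic case, every linear scheme of size $m\ge2$ satisfies*
$$\operatorname{ex}(N)\ge\frac1d\bigg\{1-c_3\Big(\frac{\log(mC)}{\sqrt d}\Big)^{1/3}\bigg\}-c_3C^{-1/4}.$$

To interpret the bound, let $d\to\infty$ with $C=d^5$, so that $\operatorname{ex}_{\rm per}\sim1/d$ by (7).

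- If $\log m=o(\sqrt d)$, no linear scheme removes a fixed fraction of the excess loss of periodic adjustment. By Theorem 4.1(b), every uncapped $m$-chart policy is eventually worse than periodic adjustment.
- If $\log m/\sqrt d\to\infty$, the charts of Theorem 4.1(a) remove all but a vanishing fraction of that excess.

The proof uses the following form of the total influence bound of De et al. (2023, Proposition 69). We include the short argument.

**5.2 Proposition.** *Let $\xi$ be standard normal in $\mathbb R^p$, and let $\Pi$ be an orthogonal projection of rank $d$. If $\Omega$ is defined by $r\ge1$ inequalities $|\ell(x)|<1$ with linear $\ell$, then*
$$E\big[1_\Omega(\xi)\,(d-|\Pi\xi|^2)\big]\le6\log(2r).$$

*Proof.* For a unit vector $u$, the function $s\mapsto P(\xi\in\Omega\mid u'\xi=s)$ is even, and it is log-concave by Prékopa (1973). It is thus nonincreasing in $|s|$, so $E[1_\Omega(\xi)(1-(u'\xi)^2)]\ge0$. Adding these terms over an orthonormal basis of the kernel of $\Pi$, we see that it suffices to bound
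$$E\big[1_\Omega(\xi)(p-|\xi|^2)\big]=\sum_Fh_F\gamma_F .$$
The equality is the divergence theorem. Here $F$ runs over at most $2r$ facets, $h_F$ is the distance of the hyperplane of $F$ from the origin, and $\gamma_F$ is the integral of the Gaussian density over $F$.

The outward prisms over the facets have disjoint interiors. With $\varphi$ and $\Phi$ the standard normal density and distribution function, the prism over $F$ has probability
$$\gamma_F\,\frac{1-\Phi(h_F)}{\varphi(h_F)}\ge\frac{\gamma_F}{1+h_F}.$$
Put $h=\sqrt{2\log(2r)}>1$. The facets with $h_F\le h$ contribute at most $h(1+h)$ to the sum. The others contribute at most $2rh\varphi(h)\le h$. The total is at most $3h^2$. •

*Proof of Theorem 5.1.* Put $\eta=\log(mC)/\sqrt d$. The bound is trivial unless $C\ge d^4$ and $\eta<1$, so we assume both. Then also $\eta\ge d^{-1/2}$. By (5) it suffices to prove
$$\Delta(Y)\ge\frac2d\,\{1-O(\eta^{1/3})\}.\tag{11}$$
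We may assume $\Delta(Y)\le2/d$, which by (4) gives $\|Y-1\|_2\lesssim d^{-1/2}$. Let
$$b=\nu/\sqrt d\ge1,\qquad n=\lceil\nu\rceil,\qquad M_i=q(S_i)-i,\qquad W=M_{N\wedge n},$$
and
$$Z=\nu(Y-1)=M_N+N-\nu .$$
The idea is to show that the term $N-\nu$ cannot cancel the fluctuation of $M_N$.

The martingale $M$ has conditional step variance $(4q(S_i)+2)/d$. By (3), $E[M_N^2]=4\kappa b^2E[Y^2]\lesssim b^2$. Since also $\|Z\|_2\lesssim b$,
$$\|N-n\|_2\lesssim b.\tag{12}$$
The moments of the chi-square distribution give $E[M_n^2]=2n^2/d$ and $\|W\|_4\le\|M_n\|_4\lesssim b$. By the inequalities of Cauchy–Schwarz and Doob,
$$E[W^2]\ge\frac{2n^2}d-\frac1d\|N-n\|_2\,\Big\|4\max_{i\le n}q(S_i)+2\Big\|_2\ge2b^2\{1-O(d^{-1/2})\}.\tag{13}$$
Moreover $E[W]=0$ and $E[M_N|\mathcal F_n]=W$. Hence
$$E[Z^2]\ge2E[ZW]-E[W^2]=E[W^2]+2E[(N-n)W].\tag{14}$$

It remains to bound the last term from below. Let $K=\lceil b\eta^{-2/3}\rceil$, which is at most $n$. The truncation of $N-n$ to $[-K,K]$ is
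$$V=-K+\sum_{i=n-K}^{n+K-1}1_{\{N>i\}} .$$
For each $i$ we have $E[1_{\{N>i\}}W]=E[1_{\{N>i\}}M_j]$, where $j=i\wedge n$. This vanishes for $i=0$. For $i\ge1$,
$$M_j=\frac jd\big(|S_j/\sqrt j|^2-d\big),$$
and $|S_j/\sqrt j|$ is the length of an orthogonal projection of rank $d$ of $(\xi_1,\dots,\xi_i)$. Since $i<2n$, the event $\{N>i\}$ involves $O(mC)$ inequalities. Proposition 5.2 gives
$$-E[VW]\lesssim K\,\frac nd\log(mC)\lesssim b^2\eta^{1/3}.$$
For the remainder, $|N-n-V|\le K^{-1/2}|N-n|^{3/2}$. Hölder's inequality and (12) give
$$E\big[|N-n-V|\,|W|\big]\le K^{-1/2}\|N-n\|_2^{3/2}\|W\|_4\lesssim b^2\eta^{1/3}.$$
Inserting these two bounds and (13) into (14) yields $E[Z^2]\ge2b^2\{1-O(\eta^{1/3})\}$. Dividing by $\nu^2E[Y]$, and using $E[Y]\le1+O(d^{-1/2})$, we obtain (11). •

## 6 The Number of Charts.

**6.1 Corollary.** *There are positive constants $c_4,\dots,c_8$ and $\varepsilon_0$ with the following properties.*

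**(a)** *Fix $C$, and consider the infimum of the excess loss over all $m$-chart policies, capped or not. Its supremum over processes with $2,\dots,d$ responses lies between $c_4\lambda^{-2}-c_1C^{-1/4}$ and $c_1(\lambda^{-2}+C^{-1/4})$.*

**(b)** *Let $0<\varepsilon\le\varepsilon_0$ and $C\ge c_5\varepsilon^{-4}$. The least $m\ge2$ for which this supremum is at most $\varepsilon$ satisfies*
$$\Big(1+\frac{c_6}{(d-1)\sqrt\varepsilon}\Big)^{(d-1)/2}\le m\le\bigg\lceil\Big(1+\frac{c_7}{(d-1)\sqrt\varepsilon}\Big)^{(d-1)/2}\bigg\rceil .$$
*In particular, the least $m$ that serves for all $d$ is $\exp(\Theta(\varepsilon^{-1/2}))$.*

**(c)** *Let $0<\varepsilon\le\varepsilon_0$ and $C=c_5\varepsilon^{-4}$. For the isotropic process with $d=\lfloor1/(4\varepsilon)\rfloor$, every linear scheme with excess at most $\varepsilon$ has size at least $\exp(c_8\varepsilon^{-1/2})$.*

*Proof.* The upper bound in (a) follows from Theorem 4.1(a), since $\lambda$ decreases in $d$. For the lower bound, apply Theorem 4.1(c) in dimension $d'=\min\{d,1+\lceil\log m\rceil\}$. Since $\lambda(d,m)\ge2\log m$, both $d'$ and $\lambda(d',m)$ are $O(\lambda(d,m))$.

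For (b), choose $c_5$ so that $(c_1+c_3)C^{-1/4}\le\varepsilon/2$. By (a), $\lambda\ge c_6/\sqrt\varepsilon$ is necessary and $\lambda\ge c_7/\sqrt\varepsilon$ is sufficient. Solve these inequalities for $m$.

For (c), note that $1/d\ge4\varepsilon$. The factor in braces in Theorem 5.1 must then be less than $1/2$, so $\log(mC)\gtrsim\varepsilon^{-1/2}$. The term $\log C=O(\log(1/\varepsilon))$ is negligible for small $\varepsilon_0$. •

## 7 The Bivariate Case.

Let $d=2$, and let $\operatorname{ex}_m(Q)$ be the limit, as $C\to\infty$, of the infimum of the excess loss over uncapped $m$-chart policies.

To see that the limit exists, note that a bound on $\Delta(X)$ bounds $\|X-1\|_2$ and keeps $E[X]$ away from zero. The same holds for $Y$. By Proposition 3.2, $\Delta(X)-\Delta(Y)\to0$ uniformly over policies for which either term is bounded. By Brownian scaling we may take $\nu=1$ in the definition of $X$. Formula (5) then gives
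$$\operatorname{ex}_m(Q)=\frac12\inf_D\Delta(X)=\inf_D\frac{\|X\|_2}{E[X]}-1,\tag{15}$$
where the second form results from optimizing over dilations of $D$.

Let $\mathcal E=\{q<1\}$, and let $\omega$ be the density of the polar angle of $A^{1/2}B$ at the exit from $\mathcal E$. This density is positive and continuous, with period $\pi$.

**7.1 Theorem.** *For every bivariate process the following assertions hold.*

**(a)** *With $a=\pi/(2m)$,*
$$\operatorname{ex}_m(Q)\le(2\gamma_m-1)^{-1/2}-1,\qquad \gamma_m=\frac{\tan a}{a\,(1+\frac13\tan^2a)} .$$

**(b)** *With $J=\int_0^{2\pi}\omega(\phi)^{1/5}d\phi$,*
$$\lim_{m\to\infty}m^4\operatorname{ex}_m(Q)=\frac{J^5}{5760}\le\frac{\pi^4}{360}.$$
*Equality holds exactly in the isotropic case.*

*Proof of assertion (a) of Theorem 7.1.* Let $A^{1/2}D$ be a regular $2m$-gon, rotated by a uniform random angle. For each $\theta$, the variable $R(\theta)$ is distributed as a fixed multiple of $\sec^2\phi$, with $\phi$ uniform on $[-a,a]$. Integration gives $(E[\sec^2\phi])^2/E[\sec^4\phi]=\gamma_m$. This exceeds $1/2$ because $1\le\sec^2\phi\le2$.

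For the best size of the polygon, $E[(R(\theta)-1)^2]=1-\gamma_m$. By Proposition 3.3, some rotation has
$$1-\frac{(E[X])^2}{E[X^2]}\le E[(X-1)^2]\le2(1-\gamma_m).$$
Insert this into (15).

*Proof of assertion (b) of Theorem 7.1.* Use the coordinates $A^{1/2}x$, in which $\mathcal E$ is the unit disc and $X$ is the squared distance from the origin. Consider convex polygons that converge to the disc. Their side lengths tend to zero, and arc length $s$ and polar angle $\phi$ satisfy $ds/d\phi\to1$ uniformly. By Appendix C, their angular exit densities $\omega_m$ converge to $\omega$ in $L^1$.

On each side, $X-1$ is a monic quadratic polynomial $p$ in $s$. On an interval of length $\ell$, expansion in Legendre polynomials gives
$$\int p^2\ge\frac{\ell^5}{180},\qquad \max p^2\le\frac9\ell\int p^2.\tag{16}$$
The first bound is attained when $p$ equals $\ell^2/6$ at both endpoints.

For the upper bound, divide the circle into $2m$ arcs $[\phi_i,\phi_i+\ell_i]$ over which $\omega^{1/5}$ has equal integrals. Then, uniformly in $i$,
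$$\ell_i\sim\frac{J}{2m}\,\omega(\phi_i)^{-1/5}.$$
Place a vertex at angle $\phi_i$ and squared radius $1+\ell_i^2/6$. The polygon is centrally symmetric.

Adjacent radii differ by $o(m^{-2})$. The direction of each side therefore differs by $o(m^{-1})$ from that of the corresponding chord of the circle, whereas successive chords turn by an angle of order $m^{-1}$. So for large $m$ the polygon is convex and has the form (2). On side $i$, the polynomial $p$ is within $o(m^{-2})$ of the extremal one in (16). Hence
$$E[(X-1)^2]\sim\sum_i\frac{\omega(\phi_i)\ell_i^5}{180}\sim\frac{J^5}{2880\,m^4}.$$
Since $E[X]\to1$, formula (15) gives the upper bound.

For the lower bound, choose dead areas with $\Delta(X)\le2\operatorname{ex}_m(Q)+m^{-5}$. Then $\|X-1\|_2\to0$, so by Appendix C they converge to the disc. Fix $\delta>0$ with $10\delta<\min\omega$. Call the angular interval $I$ of a side *good* if $\int_I|\omega_m-\omega|\le\delta|I|$. The other intervals have total length $o(1)$.

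Put $\beta_I=\min_I\omega-10\delta$. For good $I$ and large $m$, the two bounds in (16) give
$$\int_Ip^2\omega_m\,d\phi\ge\beta_I\int_Ip^2\,d\phi\ge(1-o(1))\frac{\beta_I|I|^5}{180}.$$
There are at most $2m$ good intervals. By Hölder's inequality,
$$\sum_I\beta_I|I|^5\ge(2m)^{-4}\Big(\sum_I\beta_I^{1/5}|I|\Big)^5 .$$
The sum in parentheses tends to $\int(\omega-10\delta)^{1/5}$. Letting $\delta\to0$ proves the lower bound.

Finally, Hölder's inequality gives $J^5\le(2\pi)^4$, with equality exactly when $\omega$ is constant. At the exit from $\mathcal E$, the vector $A^{1/2}B$ has second moment matrix $A$. So $\omega$ is constant only if $A=I/2$, and the converse is clear. •

Table 1 evaluates assertion (a).

**Table 1.** Upper bounds on $\operatorname{ex}_m(Q)$, valid for all cost weights and correlations.

| Charts $m$ | 2 | 3 | 4 | 6 |
|---|---|---|---|---|
| Excess loss at most | 4.84% | 0.77% | 0.23% | 0.044% |

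**Relation with the rotated square of Del Castillo and Göb**

Suppose that $\Sigma$ is diagonal. By symmetry, the standardized loss of the rotated square does not depend on the cost weights. For a square of side 2, let $s\in(-1,1)$ be the position of the Brownian exit point along its side. Separation of variables gives the density
$$2\sum_{j\text{ odd}}\frac{\cos(j\pi s/2)}{\cosh(j\pi/2)}.$$
Hence $E[s^2]\approx0.17874$, $E[s^4]\approx0.07245$ and $r:=\|1+s^2\|_2/E[1+s^2]\approx1.0145$.

As $C\to\infty$, the best rotated square has loss asymptotic to $r\sqrt C$, so its excess tends to $r/(2\sqrt\kappa)-1$. This is about 1.45% when $a_1\Sigma_{11}=a_2\Sigma_{22}$, so that little can be gained in the balanced case. It tends to about 24% as one response comes to dominate the cost. By Table 1, most of that excess can be removed by repositioning the same two charts.

## A The Random Walk and Brownian Motion.

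We prove Proposition 3.2. Either $n_0<\infty$ or $D$ lies in a slab, so $\mu=E[N]$ is finite. Clearly $N\ge\lceil\tau\rceil$, and hence $\nu E[X]=E[\tau]\le\mu=\nu E[Y]$. We bound the delay $N-\tau$ in two steps.

First, if $\tau=n_0$ there is no delay. Otherwise let $u$ be an outer unit normal to $D$ at $B_\tau$. The event $N>\lceil\tau\rceil+j$ requires $u'(B_i-B_\tau)<0$ at the $j+1$ integers $i=\lceil\tau\rceil,\dots,\lceil\tau\rceil+j$. Given the path up to $\tau$, these values form a Gaussian walk whose first step has variance at most one. Scaling that step up to variance one can only enlarge the event.

A walk with independent, identically distributed, symmetric and continuous steps stays negative for $n$ steps with probability $\binom{2n}n4^{-n}\le n^{-1/2}$. This is Sparre Andersen's theorem, see Feller (1971, Chapter XII). Writing $P_\tau$ and $E_\tau$ for conditioning on the path up to $\tau$, we get
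$$P_\tau(N>\lceil\tau\rceil+j)\le(j+1)^{-1/2}.\tag{17}$$

Second, let $r=\lceil2\mu\rceil$, so that $P(N>r)\le1/2$. By Anderson (1955), translating a symmetric convex set does not increase its centered Gaussian measure. Apply this to $D^r$ and the vector $(S_1,\dots,S_r)$. It shows that from any state at any integer time, the chance of $r$ further periods without adjustment is at most $1/2$. If $r\ge n_0$, that chance is zero. Together with (17),
$$P_\tau(N>\lceil\tau\rceil+ir)\le r^{-1/2}2^{1-i},\qquad i\ge1.\tag{18}$$
Summing the tail bounds (17) and (18) gives
$$E_\tau[N-\tau]\lesssim\mu^{1/2},\qquad E_\tau[(N-\tau)^2]\lesssim\mu^{3/2}.\tag{19}$$

With $V=B_N-B_\tau$ we have $\nu(Y-X)=2B_\tau'AV+q(V)$. Since $A^2\le A$,
$$E[(B_\tau'AV)^2]=E\big[|AB_\tau|^2(N-\tau)\big]\lesssim\mu^{1/2}E[q(B_\tau)]\le\mu^{3/2}.$$
In an eigenbasis of $A$, $q(V)$ is a weighted average of the $V_i^2$. The inequalities of Jensen and Burkholder–Davis–Gundy give $E[q(V)^2]\lesssim E[(N-\tau)^2]\lesssim\mu^{3/2}$. Thus
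$$\|X-Y\|_2\lesssim(\mu/\nu)^{3/4}\nu^{-1/4}.$$
Now $\mu/\nu\le1+\|Y-1\|_2$. By (19) we also have $\mu\lesssim1+E[\tau]$, so $\mu/\nu\lesssim1+\|X-1\|_2$. Since $\nu\asymp\sqrt C$, the proposition follows. •

## B Tails of a Coordinate on the Sphere.

The variable $U^2$ has the beta density
$$f(t)=b_kt^{-1/2}(1-t)^{k-1},\qquad b_k=\frac{\Gamma(k+1/2)}{\sqrt\pi\,\Gamma(k)}\asymp\sqrt k .$$

**B.1 Proposition.** *There is an absolute constant $m_0\ge3$ such that:*

**(a)** *The inequalities (8) hold for $0<t<1$.*

**(b)** *If $G(t_0)=1/m$ for a real number $m\ge m_0$, then $w(t_0)\gtrsim\lambda(d,m)$.*

**(c)** *Inequality (9) holds for integers $m\ge m_0^2$.*

*Proof of assertion (a).* Since $t^{-1/2}$ decreases, $G(t)\le f(t)(1-t)/k$. This is the inequality $H\ge w$, and integrating it gives $G(t)\le(1-t)^k$. Next put
$$\psi(t)=\frac{tf(t)}{w(t)+1/2}=\frac{b_kt^{1/2}(1-t)^k}{1/2+(k-1/2)t}.$$
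Then
$$-\frac{\psi'}{\psi}=\frac k{1-t}-\frac1{2t}+\frac{k-1/2}{1/2+(k-1/2)t}\le\frac k{1-t}+\frac1{2t}=\frac f\psi .$$
Since $\psi(1)=0$, it follows that $\psi\le G$. This is the inequality $H\le w+1/2$.

*Proof of assertion (b).* For $kt\ge1/4$, the bound $G\ge\psi$ gives $G(t)\gtrsim(1-t)^k/\sqrt{kt}$. In particular $G(1/(4k))\gtrsim1$, so $kt_0\ge1/4$ if $m_0$ is large.

Put $s=-k\log(1-t_0)$. Then $kt_0\le\min\{s,k\}$, and hence
$$\log m\le s+\tfrac12\min\{s,k\}+O(1).$$
This implies $e^{s/k}\gtrsim m^{1/k}$ and, for large $m_0$, also $s\ge\frac12\log m$. Therefore
$$w(t_0)=ke^{s/k}(1-e^{-s/k})\gtrsim km^{1/k}\big(1-m^{-1/(2k)}\big)\ge\lambda/4 .$$

*Proof of assertion (c).* The variable $V=mG(T)$ satisfies $P(V<v)\le v$ and $P(V>v)\le e^{-v}$. Hence $E[(1+V^4)\log^2V]\lesssim1$. For $0<a<b<1$, assertion (a) gives
$$\log\frac{G(a)}{G(b)}\ge\frac{k(b-a)}{1-a}=\Big(\frac ba-1\Big)w(a).\tag{20}$$

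If $V\le1$, then $T\ge t_0$. By (20) and (b), $|t_0/T-1|\lesssim|\log V|/\lambda$.

If $1<V\le\sqrt m$, then (b) and (6) give $w(T)\gtrsim\lambda(d,m/V)\gtrsim\lambda/V^2$. By (20), $|t_0/T-1|\lesssim V^2(\log V)/\lambda$. These two cases together contribute $O(\lambda^{-2})$ to the expectation in (9).

For the remaining case, (a) gives $kt_0\le\log m$. The formula for $f$ gives $P(kU^2\le x)\lesssim\sqrt x$. Since $m\ge9$, we obtain $P(kT\le x)\lesssim x^{9/2}$, and so $E[(kT)^{-4}]\lesssim1$. By the Cauchy–Schwarz inequality, the event $V>\sqrt m$ contributes at most a constant times
$$e^{-\sqrt m/2}\log^2m\lesssim m^{-4}\le\lambda^{-2}.\qquad\bullet$$

## C Exit Distributions of Polygons.

**C.1 Proposition.** *Let $d=2$, $\nu=1$ and $n_0=\infty$. Fix $Q$, and let $D_m$ be a sequence of dead areas of the form (2).*

**(a)** *If $\|X-1\|_2\to0$, then for each $\delta\in(0,1)$ and all large $m$,*
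$$(1-\delta)\mathcal E\subset D_m\subset(1+\delta)\mathcal E .$$

**(b)** *If the conclusion of (a) holds, then the density $\omega_m$ of the polar angle of $A^{1/2}B_\tau$ converges to $\omega$ in $L^1$.*

*Proof of assertion (a).* If the first inclusion fails, some half-plane disjoint from $D_m$ meets $(1-\delta)\mathcal E$. The exit point of $B$ from $(1-\delta/2)\mathcal E$ lies in this half-plane with a probability bounded below in terms of $\delta$ and $Q$. On that event $X\le(1-\delta/2)^2$. This can happen for only finitely many $m$.

If the second inclusion fails for large $m$, then $D_m$ contains the convex hull of $\frac12\mathcal E$ and a point with $q=(1+\delta)^2$. With probability bounded below, $B$ follows a thin tube toward that point and reaches the level $q=1+\delta$ inside the hull. Since $q(B)$ is a submartingale, the conditional mean of $X$ on this event is at least $1+\delta$. This too can happen for only finitely many $m$.

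*Proof of assertion (b).* Let $\mathcal G$ and $\mathcal G_m$ be the Green functions of $\mathcal E$ and $D_m$ with pole at the origin. Normalize them so that their inner normal derivatives are the exit densities with respect to arc length.

Fix an angle that is not a vertex angle of any $D_m$. Let $x\in\partial\mathcal E$ and $x_m\in\partial D_m$ be the corresponding points, with inner unit normals $n$ and $n_m$. By convexity, $x_m\to x$ and $n_m\to n$. Put $\gamma=\partial_n\mathcal G(x)$.

Domain monotonicity gives $\mathcal G_m(z)\le\mathcal G(z/(1+\delta_m))$ for some $\delta_m\to0$. The function $\mathcal G$ is smooth up to the boundary. For small fixed $r$ and large $m$, Taylor's formula therefore gives
$$\mathcal G_m(z)\le\gamma\,n_m'(z-x_m)+Kr^2\qquad\text{for }z\in D_m,\ |z-x_m|\le r,$$
where $K$ depends only on $Q$.

This part of $D_m$ lies in a half-disc centered at $x_m$. Let $h$ be the harmonic function on the half-disc with boundary values 1 on the arc and 0 on the diameter. Since $\mathcal G_m$ vanishes on $\partial D_m$, the maximum principle allows us to replace $Kr^2$ by $Kr^2h(z)$. By scaling, the normal derivative of $h$ at $x_m$ is a constant divided by $r$. Thus
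$$\limsup_{m\to\infty}\partial_{n_m}\mathcal G_m(x_m)\le\gamma+O(r),$$
and we let $r\to0$.

Arc length per unit angle is a continuous function of the boundary point and its normal. Hence $\limsup\omega_m\le\omega$ almost everywhere. By Proposition 3.3 the densities $\omega_m$ are uniformly bounded, so $\int(\omega_m-\omega)^+\to0$. Both densities integrate to one, and the assertion follows. •
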